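# Integral Concurrent Learning under Interval Excitation: The Sharp Uniform Convergence Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** Integral concurrent learning stores integrals of the regressor over a moving window. The window erases some exciting signals, and existing guarantees assume that excitation survives it. This note assumes instead that the regressor itself is exciting on one interval. For noise-free data, bounded Lipschitz regressors and a suitable recording rule with fixed stack size, the unmodified update law converges for every window length. With $m$ unknown parameters, the uniform rate is $\exp(-ct^{1/(2^{m+1}-1)})$. At sufficiently small excitation levels, no recording rule with fixed stack size improves the exponent. For weighted windows, the exponent is computed from the largest order of a real zero of the weight's Fourier transform, and is sharp when there are at least $m$ states.

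**Index Terms:** Adaptive Control, Parameter Estimation, Interval Excitation

## I. Introduction

Gradient-based adaptive controllers identify the unknown parameters when the regressor is persistently exciting (PE) [1], [2]. Concurrent learning (CL) reuses recorded data, so that excitation on a single interval suffices [3]. The integral version of Parikh, Kamalapurkar and Dixon [4] avoids state derivatives by integrating the dynamics over a window of length $\Delta t$.

This integration changes the hypothesis. The rank condition in [4] concerns the integrated regressor, and recent work likewise imposes excitation after filtering [5], [6]. Several filters are known to preserve excitation [7]–[9], but the moving window does not: it annihilates every zero-mean signal of period $\Delta t$. The condition in [4] can therefore fail even under PE. Worst-case rates and their uniformity have been studied under PE [10], [11], but to our knowledge not in this situation.

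This note asks whether the update law of [4] can learn a parameter whose excitation the window erases, and how quickly. It can, because an erased signal must repeat, and a repeating signal drives the gradient term. The difficult signals are those that almost repeat and slowly fade. For bounded Lipschitz regressors, a suitable recording rule and exact measurements, they lead to the uniform rate

$$\exp\left(-c\,t^{1/(2^{m+1}-1)}\right).$$

Theorem 1 proves this bound, and Theorem 2 shows that the exponent is sharp at small excitation levels. For four parameters, as in the example of [4], the exponent is $1/31$. Theorem 3 treats weighted windows and shows that an exponential weight restores a uniform exponential rate.

## II. Control Objective

Following [4], consider

$$\dot x=Y(x,t)\theta+u,$$

where $x,u\in\mathbb R^n$ and $\theta\in\mathbb R^m$ is constant and unknown. Given a continuously differentiable reference $x_d$, the objective is to drive $e\triangleq x-x_d$ and $\tilde\theta\triangleq\theta-\hat\theta$ to zero. Write $Y(t)$ for $Y(x(t),t)$. For $t>\Delta t$, let

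$$\mathcal Y(t)\triangleq\int_{t-\Delta t}^tY(s)\,ds,\qquad \mathcal Z(t)\triangleq x(t)-x(t-\Delta t)-\int_{t-\Delta t}^tu(s)\,ds,$$

and let both vanish for $t\le\Delta t$. Then $\mathcal Z=\mathcal Y\theta$. The controller and update law of [4] are

$$u=\dot x_d-Y\hat\theta-Ke,$$

$$\dot{\hat\theta}=\Gamma Y^\top e+k_{CL}\Gamma\sum_{i=1}^N\mathcal Y(t_i)^\top\big(\mathcal Z(t_i)-\mathcal Y(t_i)\hat\theta\big),$$

where $K$ and $\Gamma$ are symmetric positive definite and $k_{CL}>0$. A *recording rule* is any piecewise constant choice of the times $t_i=t_i(t)\in[0,t]$.

Replacing $(\tilde\theta,Y)$ by $(\Gamma^{-1/2}\tilde\theta,Y\Gamma^{1/2})$ and rescaling time changes only the constants in the statements below. All proofs therefore take $\Gamma=I$ and $\Delta t=1$. With $S(t)\triangleq\sum_i\mathcal Y(t_i)^\top\mathcal Y(t_i)$, the error dynamics are

$$\dot e=-Ke+Y\tilde\theta,\qquad \dot{\tilde\theta}=-Y^\top e-k_{CL}S\tilde\theta. \tag{1}$$

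For $\eta\triangleq(e,\tilde\theta)$ and $V\triangleq\frac12\|\eta\|^2$,

$$\dot V=-e^\top Ke-k_{CL}\tilde\theta^\top S\tilde\theta\le0. \tag{2}$$

## III. Stability Analysis

**Assumption 1.** The signal $Y(t)$ is bounded by $M$ and is $M$-Lipschitz. For some $t_e\ge0$ and $T,\alpha>0$,

$$\int_{t_e}^{t_e+T}Y^\top Y\,ds\succeq\alpha I .$$

By (1) and (2), the regularity requirement holds uniformly over bounded sets of initial errors if $x_d$ and $\dot x_d$ are bounded and $Y(x,t)$ is bounded and Lipschitz on $B\times[0,\infty)$ for every bounded $B$. The excitation requirement cannot be dropped. If no interval is exciting, then $Yv\equiv0$ for some $v\ne0$, and $v^\top\Gamma^{-1}\tilde\theta$ is constant.

**Assumption 2.** For some $\mu\in(0,1]$, the recording rule ensures $S(t)\succeq\mu\,\mathcal Y(\tau)^\top\mathcal Y(\tau)$ whenever $0\le\tau\le t-\Delta t$.

Assumption 2 imposes no rank condition, and the designer can always enforce it. The following construction combines barycentric spanners [12] with a doubling device from streaming geometry [13].

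**Lemma 1.** *If $N\ge2^m-1$, a causal rule that stores only the stack and one window of data satisfies Assumption 2, with $\mu$ depending only on $n$ and $m$.*

*Proof.* At each integer time, consider all rows of $\mathcal Y(\tau)$ over the last window. Select from them a basis of their span whose volume is at least half the supremum. By Cramer's rule, every row is a combination of the selected rows with coefficients of magnitude at most $2$.

Feed the selected rows one at a time through $m$ elimination levels. Level $i$ holds a pivot $b$, initially zero, and receives rows $y$ whose first $i-1$ entries vanish.

- If $|y^{(i)}|\le2|b^{(i)}|$, it passes on $y-(y^{(i)}/b^{(i)})b$, with $0/0=0$.
- Otherwise, it passes on $b-(b^{(i)}/y^{(i)})y$ and makes $y$ the pivot.

The current pivot $b_i$ of level $i$ combines at most $2^{i-1}$ original rows, with absolute coefficients summing to at most $3^{i-1}$. Store the times of these rows for all $i$, and set any unused times to zero. Then $|b_iv|\le3^{i-1}(v^\top Sv)^{1/2}$ for every $v$.

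Let $W_i$ be the maximum of $|yv|$ over the rows received so far by level $i$, with $W_{m+1}=0$. If a pivot $b$ was replaced by $b'$, then $|bv|\le W_{i+1}+|b'v|/2$. Hence every past pivot satisfies $|bv|\le2W_{i+1}+|b_iv|$, and so $W_i\le5W_{i+1}+2|b_iv|$. It follows that $W_1\le15^m(v^\top Sv)^{1/2}$, which gives $\mu=(4nm^2\,225^m)^{-1}$. ∎

Below, $c$ and $C$ denote positive constants that may change between occurrences. They depend only on $n,m,N,\Delta t$, the gains and $M,T,\alpha,\mu$.

Let $F(t)\triangleq\int_0^tY\,ds$. For an interval $\mathcal I$ of length at least $1$, define the seminorm

$$p_{\mathcal I}(v)\triangleq\min_{z\in\mathbb R^n}\Big(\int_{\mathcal I}\|F(s)v-z\|^2ds\Big)^{1/2}.$$

Since $F$ is Lipschitz, for unit $v$ and $s,s'\in\mathcal I$,

$$\|(F(s')-F(s))v\|\ge\beta\quad\Longrightarrow\quad p_{\mathcal I}(v)\ge c(\beta,M)>0. \tag{3}$$

The next lemma is a form of the classical observability estimate; compare [2].

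**Lemma 2.** *Consider (1) on $\mathcal I=[t',t'']$, with $1\le|\mathcal I|\le C$ and arbitrary coefficients satisfying $\|Y\|\le C$ and $0\preceq S\preceq CI$. Suppose that $0<r\le1$ and*

$$p_{\mathcal I}(v)^2+\int_{\mathcal I}v^\top Sv\,ds\ge r\|v\|^2\quad\text{for all }v.$$

*Then $V(t'')\le\exp(-cr)V(t')$.*

*Proof.* Put $D=V(t')-V(t'')$ and $v=\tilde\theta(t')$. By (2),

$$\int_{\mathcal I}\big(\|e\|^2+\|S^{1/2}\tilde\theta\|^2\big)ds\le CD.$$

The second equation in (1) gives $\|\tilde\theta-v\|\le C\sqrt D$ on $\mathcal I$, so $\int_{\mathcal I}v^\top Sv\,ds\le CD$. Integrating the first equation gives

$$e(s)=e(t')+(F(s)-F(t'))v+O(\sqrt D),$$

so $p_{\mathcal I}(v)^2\le CD$. Thus $r\|v\|^2\le CD$, which proves the claim if $\|v\|\ge\|e(t')\|$.

Otherwise, $\|\dot e\|\le C\|e(t')\|$ on $\mathcal I$. Then $\|e\|\ge\|e(t')\|/2$ for a time $c$, and $D\ge cV(t')$. ∎

Fix an integer $H\ge T+3$, and set

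$$T_j=t_e+jH,\qquad \mathcal I_j=[T_{j-1},T_j],\qquad S_j=S(T_j+1).$$

Assumption 2 yields

$$\sup_{\tau\le T_j}\|\mathcal Y(\tau)v\|^2\le\frac{v^\top S_jv}{\mu},\qquad S(t)\succeq\frac\mu NS_j\quad(t\ge T_j+2). \tag{4}$$

The following lemma says that a direction which the stack has barely seen is still being excited.

**Lemma 3.** *Under Assumptions 1 and 2, there are constants $c_0,c_1>0$ such that, with $q=2$, every $j\ge1$ and unit vector $v$ satisfy*

$$v^\top S_jv\le c_0j^{-q}\quad\Longrightarrow\quad p_{\mathcal I_j}(v)\ge c_1. \tag{5}$$

*Proof.* Let $y_0=\sqrt{\alpha/T}$ and $d=y_0/(2M)\le1/2$. Assumption 1 provides $\tau\in[t_e,t_e+T]$ and a unit vector $w$ with

$$w^\top Y(s)v\ge y_0/2,\qquad s\in[\tau,\tau+d]. \tag{6}$$

The values of $Fv$ at $\tau+d/2$ and $\tau+d$ therefore differ by at least $\beta=y_0d/4$.

Shift both times by $(j-1)H$, which places them in $\mathcal I_j$. Since $F(s+1)-F(s)=\mathcal Y(s+1)$ for $s>0$, (4) shows that the difference changes by at most

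$$2jH\,(v^\top S_jv/\mu)^{1/2}\le2H\sqrt{c_0/\mu}.$$

Choose $c_0$ to make this at most $\beta/2$, and apply (3). ∎

**Theorem 1.** *Under Assumptions 1 and 2, for any window length $\Delta t>0$,*

$$\|\eta(t_e+t)\|\le C\exp(-ct^\gamma)\|\eta(t_e)\|\quad\forall t\ge0,\qquad\gamma=\frac1{2^{m+1}-1}.$$

*Moreover, each such trajectory converges exponentially, at a rate that depends on the trajectory, even if $S(t)$ is singular for all $t$.*

*Proof.* The argument is written for any $q\ge1$ for which (5) holds. Let $\lambda_1(j)\ge\dots\ge\lambda_m(j)$ be the eigenvalues of $S_j$. Define

$$J_i=\min\{j\ge1:\lambda_i(j)>c_0j^{-q}\},$$

with $\min\emptyset=\infty$, $J_0=1$ and $J_{m+1}=\infty$. This sequence is nondecreasing, so each $j\ge1$ has a unique index $i=i(j)$ with $J_i\le j<J_{i+1}$.

Write $v=v'+v''$, where $v'$ lies in the span of the first $i$ eigenvectors of $S_j$ and $v''$ in the span of the others. If $i\ge1$, then (4) gives $\lambda_i(j)\ge cJ_i^{-q}$. Thus, in all cases,

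$$\|v'\|^2\le CJ_i^q\,v^\top S_jv.$$

Since $j<J_{i+1}$, (5) applies in the direction of $v''$ and gives

$$c_1\|v''\|\le p_{\mathcal I_j}(v'')\le p_{\mathcal I_j}(v)+C\|v'\|.$$

Together, these imply

$$p_{\mathcal I_j}(v)^2+v^\top S_jv\ge cJ_i^{-q}\|v\|^2.$$

Using (4) on $[T_j+2,T_{j+1}]$ and Lemma 2 on $\mathcal I_j\cup\mathcal I_{j+1}$ yields

$$V(T_{j+1})\le\exp\big(-cJ_{i(j)}^{-q}\big)V(T_{j-1}).$$

Multiplying over $j=1,\dots,\ell$ and using the monotonicity of $V$ gives

$$V(T_{\ell+1})\le\exp(-c\rho)V(T_0),\qquad\rho\triangleq\sum_{j=1}^\ell J_{i(j)}^{-q}. \tag{7}$$

It remains to bound $\rho$ from below. Its first term is $1$, so $\rho\ge1$. Let $\bar J_i=\min\{J_i,\ell+1\}$. Exactly $\bar J_{i+1}-\bar J_i$ terms have $i(j)=i$, and each of them equals $\bar J_i^{-q}$. Hence

$$\bar J_{i+1}\le\bar J_i+\rho\bar J_i^{\,q}\le2\rho\bar J_i^{\,q}.$$

Starting from $\bar J_0=1$,

$$\ell+1=\bar J_{m+1}\le(2\rho)^{1+q+\dots+q^m}. \tag{8}$$

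For $q=2$, (2), (7) and (8) give the uniform bound.

Finally, if $J_*$ is the largest finite $J_i$, then $\rho\ge\ell J_*^{-q}$, which gives exponential convergence. ∎

For comparison, suppose that a derivative-based stack satisfies Assumption 2 with $Y$ in place of $\mathcal Y$. Then $S\succeq(\mu\alpha/T)I$ after time $t_e+T+\Delta t$, and convergence is uniformly exponential. The next section shows that the integral method has no such guarantee.

## IV. Worst-Case Example

**Theorem 2.** *Fix any $n,m,N,\Delta t$, gains, $M>0$ and $T\ge\Delta t$. There are $\alpha,c,C>0$ with the following property. For each $t^*\ge0$, there are a smooth regressor that is independent of $x$ and satisfies Assumption 1, and a nonzero initial error, such that every recording rule gives*

$$\|\eta(t_e+t^*)\|\ge c\exp\big(-C(t^*)^\gamma\big)\|\eta(t_e)\|,\qquad\gamma=\frac1{2^{m+1}-1}.$$

The construction passes the error from one parameter to the next. The error waits in parameter $i$, which the stack corrects only weakly, until the excitation of parameter $i+1$ has faded. Two small pulses then move a fraction of it into parameter $i+1$.

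*Proof.* By restricting $e$ and the columns of $Y$ to an eigenvector of $K$, assume $n=1$ and $K=\kappa$. Subscripts on $Y$, $\mathcal Y$ and $\tilde\theta$ denote entries. For a large integer $R$, define

$$L_1=R,\qquad L_{i+1}=RL_i^2,\qquad t_e=L_m,\qquad\delta=1/L_m,$$

and let $\ell_i=t_e+L_{i+1}$ for $1\le i<m$. Note that $L_{m+1}=R^{1/\gamma}$. All constants will be independent of $R$ and of the recording rule.

Fix nonzero smooth functions $\psi_i\ge0$ with compact support in $((i-1)/m,i/m)$. Take small heights $0<\sigma_1\le\sigma$ and $\sigma_i=\sigma$ for $i\ge2$. For integers $\ell\ge0$, set

$$a_i(\ell)=\sigma_i\max\{0,1-|\ell-t_e|/L_i\},$$

except for the pulses $a_i(\ell_i)=a_{i+1}(\ell_i)=\delta$, $1\le i<m$. Define

$$Y_i(t)=a_i(\ell)\,\psi_i'(t-\ell),\qquad t\in[\ell,\ell+1].$$

For small $\sigma$ and large $R$, Assumption 1 holds with $\alpha=\sigma_1^2\min_i\int(\psi_i')^2$.

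For $\ell\ge1$ and $t\in[\ell,\ell+1]$,

$$\mathcal Y_i(t)=\big(a_i(\ell)-a_i(\ell-1)\big)\psi_i(t-\ell).$$

These entries have disjoint supports. Therefore, for every recording rule,

$$S(t)\text{ is diagonal},\qquad0\le S_{ii}(t)\le CL_i^{-2}. \tag{9}$$

Let $z_i=(e,\tilde\theta_{i+1},\dots,\tilde\theta_m)$. On a period $[\ell,\ell+1]$ with $a_1=\dots=a_i=0$, the vector $z_i$ obeys a closed system of the form (1), so its norm does not increase. If also $a_j\ge\sigma/2$ for all $j>i$, then (3) and Lemma 2 give

$$\|z_i(\ell+1)\|\le\chi\|z_i(\ell)\|, \tag{10}$$

where $\chi<1$ is independent of $\sigma_1$.

Start from $\tilde\theta_1=1$ and $z_1=0$, so that $\|\eta\|\le1$ throughout. Put $s_1=t_e+R$ and $s_{i+1}=\ell_i+1$. We prove by induction on $i$ that

$$|\tilde\theta_i(s_i)|\ge\exp(-CR). \tag{11}$$

*Step 1: the first parameter.* The state is constant until time $t_e-R$. Consider any of the next $2R$ periods. If $Y_1$ is replaced by zero while the function $S(\cdot)$ is kept, the transition matrix over that period becomes block diagonal. It multiplies $\tilde\theta_1$ by at least $1-CR^{-2}$ and contracts $z_1$ as in (10). By variation of constants, restoring $Y_1$ changes this matrix by $O(\sigma_1)$.

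Consequently, if $\|z_1(\ell)\|\le|\tilde\theta_1(\ell)|$, then

$$\|z_1(\ell+1)\|\le(\chi+C\sigma_1)|\tilde\theta_1(\ell)|,$$

$$|\tilde\theta_1(\ell+1)|\ge(1-CR^{-2}-C\sigma_1)|\tilde\theta_1(\ell)|.$$

Fix $\sigma_1$ so that, for large $R$, the first factor is below $(1+\chi)/2$ and the second is above it. The inequality $\|z_1\|\le|\tilde\theta_1|$ then persists at integer times, and $|\tilde\theta_1(s_1)|\ge2^{-2R}$.

*Step 2: waiting.* Assume (11) for some $i<m$. On $[s_i,\ell_i]$, the entries $Y_1,\dots,Y_i$ vanish, so $\dot{\tilde\theta}_i=-k_{CL}S_{ii}\tilde\theta_i$. Since $L_{i+1}/L_i^2=R$, the value $b\triangleq\tilde\theta_i(\ell_i)$ satisfies $|b|\ge\exp(-CR)$.

Meanwhile, (10) holds on at least $L_{i+1}/4\ge R^3/4$ periods. For large $R$,

$$\|z_i(\ell_i)\|\le\exp(-cR^3)\le\delta^3|b|.$$

*Step 3: transfer.* Shift time so that $\ell_i=0$. On $[0,(i+1)/m]$, only $Y_i$ and $Y_{i+1}$ can be nonzero, and both are $O(\delta)$. The subsystem $(e,\tilde\theta_i,\tilde\theta_{i+1})$ is closed and has norm at most $2|b|$. Equations (1) and (9) successively give

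$$e=O(\delta|b|),\qquad\tilde\theta_i=b\big(1+O(R^{-2})\big),\qquad\tilde\theta_{i+1}=O(\delta^2|b|).$$

It follows that

$$e(s)=\delta b\Big(\int_0^s\exp(-\kappa(s-r))\psi_i'(r)\,dr+O(R^{-2})\Big).$$

Substitute this into the equation for $\tilde\theta_{i+1}$ and integrate by parts in both variables. At time $(i+1)/m$,

$$\tilde\theta_{i+1}=\delta^2b\Big(\kappa^2\iint\exp(-\kappa(s-r))\psi_i(r)\psi_{i+1}(s)\,dr\,ds+O(R^{-2})\Big).$$

The double integral is a positive constant. For the rest of the period, $Y_{i+1}=0$, so $\tilde\theta_{i+1}$ changes by a factor $1-O(R^{-2})$. Since $\delta$ is a fixed power of $1/R$, (11) follows for $i+1$.

*Step 4: the last parameter.* After time $s_m$, the regressor vanishes. By (9), (11) and $L_{m+1}/L_m^2=R$,

$$\|\eta(t_e+L_{m+1})\|\ge\exp(-CR).$$

Take $R=\max\{R_0,\lceil(t^*)^\gamma\rceil\}$ with $R_0$ a large fixed integer. Then $t^*\le L_{m+1}$, and (2) completes the proof. ∎

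When the recording rule depends only on the regressor, the same behavior occurs in the fixed linear plant $\dot x=\xi x^\top\theta+u$, where $n=m$ and $\xi$ is a unit eigenvector of $K$. Let $\phi^\top$ be the row constructed above, and let $e$ solve (1) with $Y=\xi\phi^\top$. The reference $x_d=\phi-e$ then produces $x=\phi$, and $x_d$ and $\dot x_d$ are bounded independently of $t^*$.

## V. Weighted Windows

Let $g$ be a real function of bounded variation that vanishes outside $[0,\Delta t]$ and is not almost everywhere zero. Replace the recorded signals by

$$\mathcal Y=g*Y,\qquad\mathcal Z=g*(\dot x-u),$$

where $Y$ and $\dot x-u$ are extended by zero to negative times. In particular, the initial partial windows are now retained. As in the modulating function method [14], integration by parts expresses $\mathcal Z$ without $\dot x$. Equations (1)–(4) and Lemmas 1 and 2 are unchanged.

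The Fourier transform $\hat g$ is entire. Let $\nu$ be the largest order of its real zeros, with $\nu=0$ if there are none.

**Theorem 3.** *Suppose that $\nu<\infty$. Then Theorem 1 holds for the weighted window with*

$$\gamma=\frac1{1+2\nu+(2\nu)^2+\dots+(2\nu)^m}.$$

*If $n\ge m$, Theorem 2 holds with the same exponent. The constants also depend on $g$.*

*Proof of the upper bound.* It suffices to prove (5) with $q=2\nu$ for some fixed $H$. For $\nu\ge1$, (7) and (8) then apply. For $\nu=0$, the derivation of (7) is unchanged and $\rho=\ell$. The argument for (5) uses the division step of Wiener's Tauberian theorem.

Take $w,\tau,d$ from (6), and put $\phi=w^\top Yv$. Choose a nonnegative Schwartz function $\zeta$ with integral $1$, compactly supported Fourier transform, and mass at most $y_0/(8M)$ outside $[-d/2,d/2]$. Then

$$(\zeta*\phi)(\tau+d/2)\ge y_0/4. \tag{12}$$

Let $\omega_1,\dots,\omega_k$ be the zeros of $\hat g$ in the support of $\hat\zeta$, with orders $\nu_l\le\nu$. Solving $\nu_l$ first-order equations from zero initial data gives a function $h_l$ with

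$$(d/dt-\mathrm i\omega_l)^{\nu_l}h_l=g. \tag{13}$$

Because the zero has order exactly $\nu_l$, the function $h_l$ is supported in $[0,1]$ and $\hat h_l(\omega_l)\ne0$. It also has bounded variation.

Put $h_0=g$. The transforms $\hat h_0,\dots,\hat h_k$ have no common zero on the support of $\hat\zeta$. Hence

$$\hat f_l=\hat\zeta\,\overline{\hat h_l}\Big/\sum_{l'=0}^k|\hat h_{l'}|^2$$

defines Schwartz functions with $\zeta=\sum_lf_l*h_l$.

The functions $h_l*\phi$ are uniformly bounded. Truncating the tails of the $f_l$ in (12) therefore gives constants $\beta,H_1>0$ such that

$$|(h_l*\phi)(s_*)|\ge\beta$$

for some $l$ and some $s_*$ within distance $H_1$ of $\tau+d/2$. Take $H\ge T+H_1+3$, so that $0\le T_j-s_*\le2jH$ for all $j\ge1$.

Now suppose that $v^\top S_jv\le c_0j^{-2\nu}$. By (4),

$$|g*\phi|\le\varepsilon\triangleq\sqrt{c_0/\mu}\,j^{-\nu}\quad\text{on }(-\infty,T_j].$$

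For small $c_0$ we have $\varepsilon<\min\{\beta,1\}$, which excludes $l=0$. If $\nu=0$, this is a contradiction, and (5) holds vacuously.

Otherwise, let $A(s)=\exp(-\mathrm i\omega_ls)(h_l*\phi)(s)$. This function is bounded, and (13) gives $|A^{(\nu_l)}|\le\varepsilon$ on $(-\infty,T_j]$. The Landau–Kolmogorov inequality on a half-line [15] states that

$$\|A'\|_\infty\le C\|A\|_\infty^{1-1/\nu_l}\|A^{(\nu_l)}\|_\infty^{1/\nu_l}.$$

Thus $|A'|\le Cc_0^{1/(2\nu)}/j$, and $|A(T_j)|\ge\beta/2$ for small $c_0$. Integration by parts bounds $|A(T_j)|$ by the total variation of $h_l$ times the oscillation of $Fv$ on $[T_j-1,T_j]$. Now (3) gives (5).

*Proof of the lower bound.* If $\nu=0$, boundedness of the coefficients in (1) suffices. Otherwise, let $\omega$ be a real zero of order $\nu$. Choose orthonormal coordinates in which $K=\operatorname{diag}(\kappa_i)$, and set

$$L_1=R,\quad L_{i+1}=RL_i^{2\nu},\quad t_e=L_m,\quad\delta=L_m^{-\nu},\quad\ell_i=t_e+L_{i+1}+1.$$

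Fix a smooth function $B$ with values in $[0,1]$, supported in $[-1,1]$ and equal to $1$ on $[-1/2,1/2]$. Fix also a nonzero smooth $\psi\ge0$ with compact support in $(0,1)$. Let the only nonzero entries of $Y$ be

$$Y_{ii}=\sigma B\Big(\frac{t-t_e}{L_i}\Big)\cos\big(\omega(t-t_e)\big)+\delta\psi(t-\ell_{i-1}-2),\qquad1\le i\le m,$$

$$Y_{i+1,i}=\delta\psi(t-\ell_i),\qquad1\le i<m,$$

where the pulse in $Y_{11}$ is omitted. For small $\sigma<\kappa_1/4$ and large $R$, Assumption 1 holds with $\alpha=\sigma^2\int_0^1\cos^2(\omega s)\,ds$.

With $h$ defined as in (13) for $\omega$, every smooth envelope $a$ satisfies

$$g*\big(a\exp(\mathrm i\omega\,\cdot)\big)=h*\big(a^{(\nu)}\exp(\mathrm i\omega\,\cdot)\big).$$

Column $i$ of $\mathcal Y$ is therefore $O(L_i^{-\nu})$. The pulses are spaced so that each row of $\mathcal Y$ has at most one nonzero entry at any time. Hence $S$ is diagonal, with $S_{ii}\le CL_i^{-2\nu}$, for every recording rule.

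Start from $\tilde\theta_1=1$, with all other errors zero. Until time $s_1=t_e+R$, the ratio $y=e_1/\tilde\theta_1$ obeys

$$\dot y=-(\kappa_1-k_{CL}S_{11})y+Y_{11}(1+y^2).$$

For large $R$, the interval $[-1,1]$ is invariant. Thus $\tilde\theta_1$ decays at a bounded rate, which proves (11) for $i=1$.

Assume (11) for $i<m$. On $[s_i,\ell_i]$, only the stack acts on $\tilde\theta_i$, so $b=\tilde\theta_i(\ell_i)$ satisfies $|b|\ge\exp(-CR)$. The pair $(e_{i+1},\tilde\theta_{i+1})$ is exactly zero until $\ell_i$. Put $s_{i+1}=\ell_i+3$. On $[\ell_i,s_{i+1}]$, the subsystem $(e_{i+1},\tilde\theta_i,\tilde\theta_{i+1})$ is closed, and the estimates of Step 3 give

$$\tilde\theta_{i+1}(s_{i+1})=-\delta^2b\Big(\iint\exp\big(-\kappa_{i+1}(s+2-r)\big)\psi(r)\psi(s)\,dr\,ds+O(R^{-2})\Big).$$

This proves (11) for $i+1$. Step 4 now applies with $L_{m+1}/L_m^{2\nu}=R$ and $L_{m+1}=R^{1/\gamma}$. ∎

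Table I lists three weights. The exponential weight has transform $(1-\exp(-(\lambda+\mathrm i\omega)\Delta t))/(\lambda+\mathrm i\omega)$, which has no real zero. The triangular weight arises from two successive uniform integrations, so its zeros are double.

**Table I. Exponent $\gamma$ of the uniform rate $\exp(-ct^\gamma)$.**

| Weight on $[0,\Delta t]$ | $\nu$ | $m=1$ | $m=2$ | $m=4$ |
|---|---|---|---|---|
| $\exp(-\lambda s)$, $\lambda>0$ | 0 | 1 | 1 | 1 |
| Uniform, as in [4] | 1 | 1/3 | 1/7 | 1/31 |
| Symmetric triangular | 2 | 1/5 | 1/21 | 1/341 |

## VI. Conclusion

With a suitable recording rule, integral CL converges whenever a bounded Lipschitz regressor is exciting on one interval, even if the stack never attains full rank. At small excitation levels, the worst-case time to reduce the error by a factor $\varepsilon$ is of order $(\log(1/\varepsilon))^{2^{m+1}-1}$. A weight whose Fourier transform has no real zeros reduces this to order $\log(1/\varepsilon)$, still without state derivatives.

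These results concern exact measurements and a fixed stack size. Assumption 2 is not claimed for the usual singular-value-maximizing rule, and the sharp exponent for general weights when $n<m$ is not determined here.
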